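# Uniformly Minimum-Variance Unbiased Mechanisms for Differential Privacy in Multi-agent Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider N linear agents whose profiles, that is, their initial states and control inputs, are unconstrained real vectors kept ε-differentially private in the ℓ₁ metric. Wang, Mitra and Dullerud showed that each component of an unbiased estimate of the average profile has worst-case variance at least 2/(N²ε²). We show that this bound holds at every profile, that it extends to every convex loss of a component, and that only Laplace noise attains it for all components and profiles. We then treat arbitrary linear outputs, such as the trajectory of the environmental state. For every nonnegative, coercive, convex loss of polynomial growth, the minimax risk over all private mechanisms is attained by log-concave additive noise, and it is the limit of an explicit iteration. Finally, for squared Euclidean error and any norm defining privacy, an unbiased mechanism that is best at every input exists if and only if the norm is a weighted ℓ₁ norm in an orthonormal basis.

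**Keywords:** ε-differential privacy, minimum-variance unbiased estimation, multi-agent control systems, log-concave noise, harmonic functions

## 1. INTRODUCTION

Vehicles on a road network and generators on a grid are controlled better when they know the aggregate state of the system. That aggregate also carries information about each participant, so it is randomized before publication. The designer then needs to know how accurate the published signal can be at a given level of privacy.

Wang, Mitra and Dullerud (2017) studied this question for N linear agents, using the metric form of differential privacy (Chatzikokolakis et al., 2013). Their main result, Theorem 7, assumes a smooth model and an invertible input matrix. It states that each component of the minimum-variance unbiased estimator of the average profile satisfies

$$\max_D \operatorname{Var}_D(\hat D_j)\ge \frac{2}{N^2\varepsilon^2},\tag{1}$$

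and that Laplace noise attains the bound. This leaves two questions. Can another mechanism do better at the profiles that actually occur? What happens when the target is the environmental state, whose coordinates mix the inputs of different times? We answer both.

1. The maximum in (1) can be removed, and the variance can be replaced by any convex loss. No smoothness or invertibility is needed for the bound, and the Laplace mechanism is the only one that attains it everywhere (Theorem 5).
2. For any linear output and any nonnegative, coercive, convex loss of polynomial growth, log-concave additive noise is exactly minimax among all private mechanisms. An explicit iteration gives its risk (Theorems 3 and 6).
3. For squared Euclidean error, we determine all norms for which one unbiased mechanism is best at every input (Theorem 4). For the state trajectory with an invertible input matrix, this happens only if the averaged dynamics are memoryless. Otherwise the Laplace mechanism is not even minimax (Corollary 7).

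The closest earlier result is that of Koufogiannis et al. (2015). They find the additive noise of least mean squared error for identity queries under the ℓ₁ norm, the ℓ₂ norm and sums of ℓ₂ norms. Our setting allows input-dependent noise, and covers every norm and general convex losses.

Ghosh et al. (2012) and Fernandes et al. (2021) prove universal optimality of the geometric and Laplace mechanisms for scalar queries. Brenner and Nissim (2010) show that this fails for other queries. Their criterion averages over a prior and permits biased post-processing. Theorem 4 is a counterpart of these results for unbiased estimation at each input. Hillebrand et al. (2026) find the best unbiased estimator for a fixed discrete Laplace mechanism, whereas we also optimize over the mechanism.

Under the standard adjacency-based definition, Geng et al. (2015) study optimal staircase noise, and Hardt and Talwar (2010) and Nikolov and Tang (2023) give approximately optimal mechanisms for general linear queries. Harrison and Leeman (2026) and Bairaktari et al. (2026) settle the order of the error for running sums. Our statements are exact, but concern only the metric definition on an unbounded parameter space.

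Section 2 fixes notation. Section 3 treats parametric models, and Section 4 applies the results to multi-agent systems. Section 5 concludes. The longer proofs are in the appendices.

## 2. PRELIMINARIES

We write $u\cdot z=\sum_j u_jz_j$, $|z|$ for the Euclidean norm and $\|z\|_1$ for the ℓ₁ norm. The symbol $\|\cdot\|$ denotes an arbitrary norm on $\mathbb R^d$. Its unit ball is $K$ and its dual unit ball is $B$, so $\|z\|=\max_{s\in B}s\cdot z$. The law $\mathrm{Lap}(\lambda,d)$ has density $(2\lambda)^{-d}e^{-\|z\|_1/\lambda}$, and $\mathrm{Lap}(\lambda)=\mathrm{Lap}(\lambda,1)$.

A *loss* is a convex function $\ell:\mathbb R^d\to[0,\infty)$ that tends to infinity at infinity and grows at most polynomially. Let $\mathcal F$ be the set of positive probability densities $p$ with

$$|\ln p(z)-\ln p(z')|\le\|z-z'\|\quad\text{for all }z,z'.$$

Put

$$V_\ell=\inf_{p\in\mathcal F}\int \ell\,p,\qquad V=V_{|\cdot|^2}.$$

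Members of $\mathcal F$ are uniformly bounded. By the Arzelà–Ascoli theorem, every tight sequence in $\mathcal F$ has a subsequence that converges locally uniformly to a member of $\mathcal F$. By Fatou's lemma, the infimum $V_\ell$ is attained.

We use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. We also use the following consequence of Harnack's inequality.

**(H)** Let $x_*\in\operatorname{int}B$, and let $u\in\partial B$ be touched by a Euclidean ball contained in $B$. There is $c>0$ such that every positive harmonic function $h$ on $\operatorname{int}B$ satisfies $h((1-t)u)\ge c\,t\,h(x_*)$ for $0<t<1$.

## 3. PRIVATE UNBIASED ESTIMATION IN PARAMETRIC MODELS

In this section ε is absorbed into the norm.

**Definition 1.** A *mechanism* is a family $(P_\theta)_{\theta\in\mathbb R^d}$ of laws of a vector $X\in\mathbb R^d$. It is *private* if

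$$P_\theta(O)\le e^{\|\theta-\theta'\|}P_{\theta'}(O)$$

for all $\theta,\theta'$ and all Borel sets $O$. It is *unbiased* if $X$ is integrable and $\mathbb E_\theta X=\theta$ for all $\theta$. Its *risk* is $R(\theta)=\mathbb E_\theta|X-\theta|^2$.

An estimator computed from any private observation is itself a private mechanism, so Definition 1 covers the joint choice of randomization and estimator. Adding noise with a density in $\mathcal F$ gives a private mechanism.

### 3.1 A Bound at Every Parameter Value

**Proposition 1.** Let $\|\cdot\|=\|\cdot\|_1$ and $L\sim\mathrm{Lap}(1)$. Every unbiased private mechanism satisfies

$$\mathbb E_\theta\,\varphi(X_j-\theta_j)\ge\mathbb E\,\varphi(L)$$

for every $\theta$, every $j$ and every convex $\varphi:\mathbb R\to\mathbb R$. In particular, $\operatorname{Var}_\theta X_j\ge2$. All these variances equal 2 if and only if $X-\theta\sim\mathrm{Lap}(1,d)$ under every $P_\theta$.

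The proof is in Appendix A.

### 3.2 The Minimax Mechanism for an Arbitrary Norm

A Hunt–Stein averaging argument (see Lehmann and Casella, 1998) reduces the minimax problem to additive noise. We state it in the form needed in Section 4.

**Lemma 2.** Let $G:\mathbb R^m\to\mathbb R^d$ be linear and onto. Let $\|\cdot\|_0$ be a norm on $\mathbb R^m$, and suppose $\|z\|=\min\{\|w\|_0:Gw=z\}$. If the laws $(P_D)_{D\in\mathbb R^m}$ of $X\in\mathbb R^d$ are private for $\|\cdot\|_0$, then for every loss $\ell$,

$$\sup_D\mathbb E_D\,\ell(X-GD)\ge V_\ell .$$

To find the optimal noise, define for a positive integrable log-concave $f$ and a vector $v\ne0$

$$(T_vf)(z)=\min\Big\{\sup_{t\ge0}e^{-t}f(z-tv),\ \ \sup_{a\in\mathbb R}e^{a}\!\int_a^\infty\! f(z+tv)\,dt\Big\}.\tag{2}$$

On each line in direction $v$, this operator replaces a tail that decays too fast by an exponential tail of the same mass. When $K$ is a polytope, let $\mathcal T$ be the composition of the $T_v$ over all vertices $v$ of $K$, in any fixed order. For $\tau>0$, set

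$$p_0\propto e^{-\|z\|},\qquad Z_k=\int p_ke^{-\tau\ell},\qquad p_{k+1}=\frac{\mathcal T(p_ke^{-\tau\ell})}{Z_k}.\tag{3}$$

**Theorem 3.** For every norm and every loss $\ell$, the minimax risk over all private mechanisms, biased or not, equals $V_\ell$. It is attained by additive noise with density $e^{-\Phi}$, where $\Phi$ is convex and $\Phi-\|\cdot\|$ is bounded. If $K$ is a polytope, then

$$V_\ell=\lim_{\tau\downarrow0}\ \min_{0\le k<\tau^{-2}}\ \frac{-\ln Z_k}{\tau},\tag{4}$$

and every locally uniform limit point of the minimizing densities $p_k$ is optimal.

Appendix B proves Lemma 2 and Theorem 3. For squared error the optimal noise has mean zero, since $\mathcal F$ is invariant under translation. The minimax mechanism is therefore unbiased.

### 3.3 Existence of a Uniformly Optimal Mechanism

Call an unbiased private mechanism *uniformly optimal* if, at every $\theta$, its risk is at most that of every other unbiased private mechanism.

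**Theorem 4.** A uniformly optimal mechanism exists if and only if

$$\|z\|=\sum_{j=1}^d\lambda_j\,|e_j\cdot z|\tag{5}$$

for an orthonormal basis $e_1,\dots,e_d$ and numbers $\lambda_j>0$. In that case it is unique, and it adds independent $\mathrm{Lap}(1/\lambda_j)$ noise along the $e_j$. For every other norm and every $\theta_0$, some unbiased private mechanism has $R(\theta_0)<V$.

For example, when $d\ge2$, the Euclidean mechanism of Koufogiannis et al. (2015) can be beaten at any prescribed point without introducing bias anywhere.

The proof, in Appendix C, perturbs the minimax noise of Theorem 3 in a way that depends on the output. If no such perturbation helps, certain ratios of Laplace transforms are harmonic inside $B$. Their behavior at the boundary then forces $B$ to be a rectangular box.

## 4. PRIVATE UNBIASED ESTIMATION IN MULTI-AGENT SYSTEMS

### 4.1 The System and Its Privacy Requirement

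We use the model of Wang et al. (2017). The states $y_i(t)\in\mathbb R^n$ and the environmental state $x(t)$ obey

$$y_i(t+1)=ay_i(t)+b\theta_i(t)+cx(t),\qquad x(t)=\frac1N\sum_{i=1}^Ny_i(t).$$

The profile of agent $i$ is $D_i=(y_i(0),\theta_i(0),\dots,\theta_i(T-1))\in\mathbb R^m$, where $m=n(T+1)$. Write $D=(D_1,\dots,D_N)$ and $\bar D=\frac1N\sum_iD_i$. Averaging the dynamics gives

$$x(t+1)=(a+c)x(t)+b\bar\theta(t).$$

Hence $(x(0),\dots,x(T))=H\bar D$ for a block triangular matrix $H$, which is invertible when $b$ is.

**Definition 2.** A published observation $Y$, with values in any measurable space, is *ε-differentially private* if

$$\mathbb P_D[Y\in O]\le e^{\varepsilon\|D-D'\|_1}\,\mathbb P_{D'}[Y\in O]$$

for all $D,D'\in\mathbb R^{Nm}$ and all measurable $O$.

The lower bounds below allow $Y$ to depend on the whole horizon. The minimax and uniformly optimal mechanisms add noise that is independent of $D$. That noise can be drawn in advance, so these mechanisms can publish the state causally.

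### 4.2 Estimating the Average Profile

**Theorem 5.** Let $\hat D$ be an unbiased estimator of $\bar D$ from an ε-differentially private observation, and let $L\sim\mathrm{Lap}(1/(N\varepsilon))$. For every $D$, every component $j$ and every convex $\varphi:\mathbb R\to\mathbb R$,

$$\mathbb E_D\,\varphi(\hat D_j-\bar D_j)\ge\mathbb E\,\varphi(L).$$

In particular,

$$\operatorname{Var}_D(\hat D_j)\ge\frac2{N^2\varepsilon^2}\qquad\text{for every }D.\tag{6}$$

Equality holds in (6) for all $j$ and $D$ if and only if $\hat D-\bar D\sim\mathrm{Lap}(1/(N\varepsilon),m)$ for all $D$.

*Proof.* Fix $D$ and consider the profiles $D+(z,\dots,z)$ with $z\in\mathbb R^m$. On this family, $N\varepsilon(\hat D-\bar D)$ is an unbiased private mechanism for the parameter $N\varepsilon z$ and the ℓ₁ norm. Apply Proposition 1. ∎

The bound is attained by $\bar D+w$ with $w\sim\mathrm{Lap}(1/(N\varepsilon),m)$. This is private because $N\|\bar D-\bar D'\|_1\le\|D-D'\|_1$. When $b$ is invertible, it is equivalent to publishing the trajectory $H(\bar D+w)$, which is the construction of Wang et al. (2017). We call it the *Laplace mechanism*.

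### 4.3 Estimating the Environmental State

Let $G:\mathbb R^{Nm}\to\mathbb R^d$ be any linear map onto $\mathbb R^d$. This includes the outputs of linear systems with nonidentical agents. Let $\|\cdot\|$ be the norm whose unit ball is

$$K=\varepsilon^{-1}\operatorname{conv}\{\pm\text{ columns of }G\}.$$

**Theorem 6.** Consider the estimation of $GD$ from ε-differentially private observations.

(a) For every loss $\ell$, the minimax risk is $V_\ell$, given by (4). It is attained by adding log-concave noise to $GD$.

(b) There is an unbiased procedure whose mean squared error is least among unbiased procedures at every $D$ if and only if any two distinct vertices of $K$ are orthogonal or opposite.

*Proof.* The norm $\|\cdot\|$ is the quotient of $\varepsilon\|\cdot\|_1$ under $G$. Part (a) follows from Lemma 2 and Theorem 3.

The condition in (b) is equivalent to (5). If it holds, choose $d$ columns of $G$ that give the $d$ pairs of vertices, and vary only the corresponding entries of $D$. Proposition 1 shows that Laplace noise along these columns is optimal at $D$.

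If the condition fails, Theorem 4 and translation give a number $V'<V$ such that, for each $D$, some unbiased private procedure has risk $V'$ at $D$. A procedure that is best at every $D$ would have worst-case risk at most $V'$, contradicting Lemma 2. ∎

**Corollary 7.** Let $b$ be invertible and $T\ge1$. For estimating $(x(0),\dots,x(T))$ under squared Euclidean error, the following are equivalent:

(i) some unbiased private procedure is best among unbiased private procedures at every profile;

(ii) the Laplace mechanism is minimax;

(iii) $a+c=0$ and the columns of $b$ are orthogonal.

*Proof.* The vertices of $K$ are $\pm v_j$, where $v_j$ is the $j$th column of $H/(N\varepsilon)$. Orthogonality of the last two block columns of $H$ means $b^\top(a+c)=0$ if $T=1$, and $b^\top(a+c)b=0$ if $T\ge2$. Either forces $a+c=0$, and then $H=\operatorname{diag}(I,b,\dots,b)$. So the $v_j$ are pairwise orthogonal exactly when (iii) holds.

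Theorem 6 now gives (i) ⇔ (iii). Under (iii), the Laplace mechanism is best at every profile among unbiased procedures. These include a minimax one, so (ii) holds.

Suppose $v_i\cdot v_j\ne0$ for some $i\ne j$. Apply Lemma C.1 below to the density $p\propto e^{-\|z\|}$ of the Laplace mechanism, with $k=0$ and $\psi(s)=(s\cdot v_i)(s\cdot v_j)$. Independence of the Laplace coordinates gives

$$M_\psi(u)=(u\cdot v_i)(u\cdot v_j)M(u).$$

Thus $M_\psi$ and its gradient vanish at $0$, while $\Delta M_\psi(0)=2v_i\cdot v_j\neq0$. The lemma produces a mechanism with a strictly smaller constant risk, so (ii) fails. ∎

## 5. CONCLUSION

Under ℓ₁-metric privacy on unconstrained profiles, the Laplace mechanism is the unique uniformly minimum-variance unbiased mechanism for the average profile. For squared error, this kind of optimality is confined to weighted ℓ₁ norms with orthogonal axes. For other linear outputs the minimax optimum is still attained by log-concave noise, and its risk is given by (4). We have not quantified how far the risk at one point can fall below the minimax risk, and we make no claim about the computational cost of (3).

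## Appendix A. PROOF OF PROPOSITION 1

For the inequality, vary only $\theta_j$ and observe only $X_j$. We may therefore take $d=1$. By unbiasedness,

$$\mu(\theta):=\mathbb E_\theta(X-\theta)_+=\mathbb E_\theta(\theta-X)_+ .$$

For $s>0$, privacy gives

$$s=\mathbb E_{\theta+s}(X-\theta)\le(e^s-e^{-s})\,\mu(\theta).$$

Letting $s\downarrow0$ shows that $\mu(\theta)\ge1/2$ for every $\theta$. Hence, for $t\ge0$,

$$\mathbb E_\theta(X-\theta-t)_+\ge e^{-t}\mu(\theta+t)\ge\tfrac12e^{-t}=\mathbb E(L-t)_+ .\tag{A.1}$$

The same bound holds for $\mathbb E_\theta(\theta-X-t)_+$. Every convex function is an affine function plus a nonnegative mixture of the functions $(z-t)_+$ and $(-z-t)_+$, $t\ge0$. This proves the inequality.

For $\varphi(z)=z^2$ the mixing measure is $2\,dt$. Variance 2 therefore forces equality in (A.1) and in its mirror image for all $t$, so $X-\theta\sim\mathrm{Lap}(1)$.

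Now let $d$ be arbitrary, and suppose that all the variances equal 2. Each marginal is then Laplace. Let $\theta'$ be obtained by adding $s>0$ to $\theta_j$. The ratio $dP_{\theta'}/dP_\theta$ lies in $[e^{-s},e^s]$. The event $\{x_j>\theta_j+s\}$ has probability $1/2$ under $\theta'$ and $e^{-s}/2$ under $\theta$, so the ratio equals $e^s$ almost surely on it. Likewise, it equals $e^{-s}$ on $\{x_j<\theta_j\}$.

Split the step into $r$ equal steps and multiply the ratios. The logarithm of the product is within $2s/r$ of $|x_j-\theta_j|-|x_j-\theta'_j|$. Letting $r\to\infty$ and changing one coordinate at a time, we obtain

$$P_\theta(dx)=e^{-\|x-\theta\|_1}\nu(dx),\qquad \nu(dx)=e^{\|x\|_1}P_0(dx).$$

Thus $\int e^{-\|x-\theta\|_1}\nu(dx)=1$ for all $\theta$. Integrate this against $\prod_j(1-\partial_j^2)g(\theta)$ for a test function $g$. Since $(1-\partial^2)e^{-|\cdot|}=2\delta_0$, we get $2^d\int g\,d\nu=\int g$. So $\nu$ is $2^{-d}$ times Lebesgue measure, as claimed. The converse is immediate. ∎

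## Appendix B. PROOFS OF LEMMA 2 AND THEOREM 3

*Proof of Lemma 2.* Assume the supremum $R$ is finite. Average the law of $X-GD$ over $D\in[-r,r]^m$. These averages are tight, so along some sequence $r\to\infty$ they converge weakly to a law $\nu$ with $\int\ell\,d\nu\le R$.

For continuous $g\ge0$ of compact support and $w\in\mathbb R^m$, privacy gives

$$\mathbb E_D\,g(X-GD)\le e^{\|w\|_0}\,\mathbb E_{D+w}\,g\big(X-G(D+w)+Gw\big).$$

Average over $D$, pass to the limit, and minimize over $w$ with $Gw=v$. This yields $\int g\,d\nu\le e^{\|v\|}\int g(z+v)\,\nu(dz)$ for every $v$. The mollifications of $\nu$ therefore lie in $\mathcal F$. By compactness, $\nu$ has a density in $\mathcal F$, and so $R\ge V_\ell$. ∎

The operator (2) is a weighted isotonic regression along lines (Barlow et al., 1972). Alternating it with multiplication by $e^{-\tau\ell}$ follows the pattern by which Brascamp and Lieb (1976) proved log-concavity of ground states. The telescoping step below is the usual one for multiplicative weights (Freund and Schapire, 1997).

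**Lemma B.1.** Let $f$ be positive, integrable and log-concave, and let $\|v\|=1$.

(a) $T_vf$ is positive and log-concave, and has the same integral as $f$.

(b) $T_vf(z+tv)\ge e^{-t}T_vf(z)$ for $t\ge0$.

(c) If $f(\cdot+w)\ge\kappa f$ for some $w$ and $\kappa>0$, then $T_vf(\cdot+w)\ge\kappa T_vf$.

(d) $\int q\ln(f/T_vf)\le0$ for every $q\in\mathcal F$.

*Proof.* Each term in (2) is a partial supremum of a jointly log-concave function. For the second term this uses Prékopa's theorem, and the value $+\infty$ is allowed. Their minimum is finite, positive and log-concave. Part (c) holds because $T_v$ is monotone, is positively homogeneous, and commutes with translations.

For the rest, fix a line and write $f(t)$ for $f(z+tv)$. Put

$$g(t)=e^tf(t),\qquad \mu(t)=e^t\int_t^\infty f,\qquad \mu_*=\sup\mu .$$

Then $\mu'=\mu-g$, and

$$e^t\,T_vf(t)=\min\Big\{\sup_{r\le t}g(r),\ \mu_*\Big\}.$$

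The right side is nondecreasing, which proves (b).

If $g$ is nondecreasing, then $\mu\ge g$ and $T_vf=f$ on this line. Otherwise the log-concave function $g$ tends to zero at both ends, and so does $\mu$. Let $t_0$ maximize $\mu$. Then $g(t_0)=\mu_*$. Moreover $g$ is nondecreasing on $(-\infty,t_0]$, since otherwise it would decrease strictly after $t_0$, giving $\mu(t_0)<g(t_0)$.

Consequently $T_vf=f$ on $(-\infty,t_0]$, and $T_vf(t)=\mu_*e^{-t}$ on $[t_0,\infty)$. By the definition of $\mu_*$,

$$\int_t^\infty f\le\int_t^\infty T_vf\quad(t\ge t_0),\qquad\text{with equality at }t=t_0.\tag{B.1}$$

This proves that mass is preserved.

For $q\in\mathcal F$, the ratio $q/T_vf$ is nondecreasing on $[t_0,\infty)$. Integrating (B.1) over its level sets gives $\int qf/T_vf\le\int q$ on the line. Integrate over all lines and use $\ln x\le x-1$ to obtain (d). ∎

*Proof of Theorem 3.* Lemma 2 with $G=I$ shows that the minimax risk is $V_\ell$.

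Suppose first that $K$ is a polytope. Every $w$ is a nonnegative combination of vertices with coefficients summing to $\|w\|$. So (a)–(c) show that every $p_k$ in (3) is log-concave and belongs to $\mathcal F$.

Let $q\in\mathcal F$ attain $V_\ell$, and put $C_k=\int q\ln(q/p_k)\ge0$. This is finite, because $\ell$ grows at least linearly and both logarithms grow at most linearly. Applying (d) for each vertex gives

$$C_{k+1}\le C_k+\tau V_\ell+\ln Z_k .$$

Summing over $0\le k<\tau^{-2}$, we find

$$A_\tau:=\min_{0\le k<\tau^{-2}}\frac{-\ln Z_k}{\tau}\le V_\ell+\tau C_0 ,$$

where $C_0$ does not depend on $\tau$.

Let $p^\tau$ be a minimizing $p_k$, and let $\ell_\tau=(1-e^{-\tau\ell})/\tau$. Since $-\ln Z\ge1-Z$, we have $\int\ell_\tau\,p^\tau\le A_\tau$. The functions $\ell_\tau$ increase to $\ell$ as $\tau\downarrow0$, so $(p^\tau)$ is tight along every sequence $\tau\downarrow0$. Any limit point $p$ is log-concave and lies in $\mathcal F$. Along the corresponding subsequence, Fatou's lemma gives

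$$V_\ell\le\int\ell p\le\liminf A_\tau\le\limsup A_\tau\le V_\ell .$$

This proves (4) and the optimality of $p$.

For a general norm, approximate $K$ from inside by symmetric polytopes. Their constraints are weaker, so their log-concave optimizers have cost at most $V_\ell$. The same compactness argument gives a log-concave limit in $\mathcal F$ with cost at most $V_\ell$.

Finally, write the optimizer as $p=e^{-\Phi}$. The set $E=\{\ell\le V_\ell\}$ is nonempty and compact. Put

$$\tilde\Phi(z)=\min_{y\in E}\big(\Phi(y)+\|z-y\|\big).$$

This function is 1-Lipschitz, is at least $\Phi$, and equals $\Phi$ on $E$. By the definition of $V_\ell$,

$$\int(\ell-V_\ell)e^{-\tilde\Phi}\ge0=\int(\ell-V_\ell)e^{-\Phi}.$$

Since $\ell>V_\ell$ outside $E$, this forces $\tilde\Phi=\Phi$. Hence $\Phi-\|\cdot\|$ is bounded. ∎

## Appendix C. PROOF OF THEOREM 4

If (5) holds, Proposition 1 gives existence and uniqueness after a rotation and a rescaling of coordinates. Every norm on $\mathbb R$ satisfies (5), so from now on let $d\ge2$.

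Let $p=e^{-\Phi}\in\mathcal F$ have mean zero, with $\Phi$ convex and $\Phi-\|\cdot\|$ bounded. Let $Z\sim p$ and $S=\nabla\Phi(Z)\in B$. For continuous $\psi:B\to\mathbb C$, define

$$M_\psi(u)=\mathbb E\big[\psi(S)e^{u\cdot Z}\big],\qquad M=M_1 .$$

These functions are holomorphic on $\{\operatorname{Re}u\in\operatorname{int}B\}$. Write $\Delta=\sum_j\partial^2/\partial u_j^2$. Integration by parts gives

$$\mathbb E\big[S\,e^{u\cdot Z}\big]=u\,M(u).\tag{C.1}$$

**Lemma C.1.** Suppose that, for some $k\in\mathbb R^d$,

$$M_\psi(ik)=0,\qquad\nabla M_\psi(ik)=0,\qquad\Delta M_\psi(ik)\ne0 .$$

Then some unbiased private mechanism has $R(0)<\mathbb E|Z|^2$. If $k=0$, its risk is constant.

*Proof.* Multiplying $\psi$ by a constant, we may assume $\Delta M_\psi(ik)=-2$.

We perturb the Legendre transform $\Phi^*$, as in the theory of moment measures (Cordero-Erausquin and Klartag, 2015). For real continuous $\chi$ and $\eta>0$, put

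$$\Phi_{\eta\chi}(z)=\max_{s\in B}\big(s\cdot z-\Phi^*(s)-\eta\chi(s)\big),\qquad p_{\eta\chi}=e^{-\Phi_{\eta\chi}} .$$

The function $\Phi_{\eta\chi}$ is 1-Lipschitz and differs from $\Phi$ by at most $\eta\max|\chi|$. Where $\Phi$ is differentiable, the unperturbed maximizer is unique and equals $\nabla\Phi(z)$, and the perturbed maximizers converge to it. Hence

$$\frac{p_{\eta\chi}-p}{\eta}\to\chi(\nabla\Phi)\,p\quad\text{almost everywhere as }\eta\downarrow0,\tag{C.2}$$

and the quotient is dominated by a multiple of $p$.

For $j=0,1,2,3$, set

$$\chi_j=\operatorname{Re}(i^j\psi),\qquad w_j(x)=\tfrac14\big(1+\operatorname{Re}(i^{-j}e^{ik\cdot x})\big)\ge0 .$$

Then $\sum_j\chi_j=0$ and $\sum_ji^{-j}\chi_j=2\psi$. Define

$$f(x;\theta)=\sum_{j=0}^3w_j(x)\,p_{\eta\chi_j}(x-\theta).$$

For each $x$, the function $\ln f(x;\cdot)$ is 1-Lipschitz. For a real polynomial $g$,

$$\int g(x-\theta)f(x;\theta)\,dx=\alpha_g+\operatorname{Re}\big(\beta_ge^{ik\cdot\theta}\big),$$

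where $\alpha_g,\beta_g$ do not depend on $\theta$. By (C.2),

$$\alpha_g=\mathbb Eg(Z)+o(\eta),\qquad\beta_g=\tfrac\eta2\,\mathbb E\big[g(Z)\psi(S)e^{ik\cdot Z}\big]+o(\eta).$$

Taking $g=|z|^2$ gives

$$\int|x|^2f(x;0)\,dx=\mathbb E|Z|^2-\eta+o(\eta).$$

Taking $g=1$ and $g=z_j$ shows that the defects

$$E_0(\theta)=\int f(x;\theta)\,dx-1,\qquad E_1(\theta)=\int(x-\theta)f(x;\theta)\,dx$$

have suprema and Lipschitz constants bounded by some positive $\delta=o(\eta)$.

We now remove the defects exactly. Let

$$\rho=\sqrt{\delta\eta},\qquad\kappa=\rho-E_0,\qquad\xi=-E_1/\kappa,$$

and let $q$ be the probability density proportional to $e^{-\|z\|/2}$. For small $\eta$ we have $\kappa>0$, and we put

$$\tilde f(x;\theta)=\frac{f(x;\theta)+\kappa(\theta)\,q\big(x-\theta-\xi(\theta)\big)}{1+\rho}.$$

This is a probability density with mean $\theta$, for every $\theta$.

The Lipschitz constants of $\ln\kappa$ and $\xi$, and the supremum of $|\xi|$, are $O(\delta/\rho)=o(1)$. So the logarithm of the added term is $(\tfrac12+o(1))$-Lipschitz in $\theta$, and $\tilde f$ is private for small $\eta$. Since $\rho=o(\eta)$, its risk at $0$ is $\mathbb E|Z|^2-\eta+o(\eta)$. When $k=0$, the construction depends only on $x-\theta$, so the risk is constant. ∎

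Define

$$\Lambda(u)=\int e^{u\cdot z-\|z\|}\,dz\qquad(u\in\operatorname{int}B).$$

**Lemma C.2.** Suppose that no unbiased private mechanism has $R(0)<V$. Then for every $u_0\in\partial B$ there is a positive harmonic function $h$ on $\operatorname{int}B$ such that $h\Lambda$ is bounded near $u_0$.

*Proof.* Take for $p$ the optimizer of Theorem 3 for squared error, so that $\mathbb E|Z|^2=V$. For real continuous $\chi$, put $h=M_\chi/M$. We first show that $h$ is harmonic.

Let $k$ be small enough that $M(ik)\ne0$, and set

$$\psi(s)=\chi(s)-h(ik)-\nabla h(ik)\cdot(s-ik).$$

By (C.1),

$$M_\psi(u)=M(u)\big[h(u)-h(ik)-\nabla h(ik)\cdot(u-ik)\big].$$

This function and its gradient vanish at $ik$, where its Laplacian equals $M(ik)\Delta h(ik)$. By Lemma C.1, $\Delta h(ik)=0$ for all small $k$. Thus $\Delta h$ vanishes in a complex neighborhood of $0$. Since $h$ is real analytic on $\operatorname{int}B$, it is harmonic there.

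It remains to choose $\chi$. For $\omega\ne0$, let $F(\omega)=\{s\in B:s\cdot\omega=\|\omega\|\}$. Convexity gives $\nabla\Phi(z)\cdot z\ge\Phi(z)-\Phi(0)\ge\|z\|-C$. Therefore:

(∗) If $|z_r|\to\infty$ and $z_r/|z_r|\to\omega$, with $\Phi$ differentiable at each $z_r$, then all limit points of $\nabla\Phi(z_r)$ lie in $F(\omega)$.

Let $\mathcal N=\{\omega:u_0\cdot\omega=\|\omega\|\}$ be the normal cone at $u_0$. Let $\Sigma$ be the union of the faces $F(\omega)$ over unit vectors $\omega\in\mathcal N$. It is compact. Choose $\omega_*$ in the relative interior of $\mathcal N$. Then $F(\omega_*)\subset F(\omega)$ for every nonzero $\omega\in\mathcal N$, so $F(-\omega_*)=-F(\omega_*)$ is disjoint from $\Sigma$.

Take $\chi\ge0$ that vanishes near $\Sigma$ and equals 1 near $F(-\omega_*)$. By (∗), $\chi(S)>0$ with positive probability, so $h>0$. Also by (∗), there is $c>0$ such that

$$\|z\|-u_0\cdot z\ge c|z|$$

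for all sufficiently large $z$ with $\chi(\nabla\Phi(z))>0$. Hence $M_\chi$ is bounded near $u_0$. Since $\Phi-\|\cdot\|$ is bounded, $\Lambda\le C'M$, and so $h\Lambda\le C'M_\chi$. ∎

**Lemma C.3.** If the conclusion of Lemma C.2 holds, then $B$ is a rectangular box.

*Proof.* A *facet* means a face of dimension $d-1$.

*Step 1: growth of $\Lambda$.* Let $\|v\|=1$ and $F=F(v)$, and fix $\bar u\in F$. Write $\sigma(w)=\max_{s\in F}s\cdot w$. For $u\in F$, put

$$I(u)=\int_{\bar u^\perp}e^{u\cdot w-\sigma(w)}\,dw .$$

Decompose $z=tv+w$ with $w\in\bar u^\perp$. Then

$$(u-\delta\bar u)\cdot z-\|z\|=u\cdot w-\big(\|tv+w\|-t\big)-\delta t,$$

and $\|tv+w\|-t$ decreases to $\sigma(w)$ as $t\to\infty$. By monotone convergence,

$$\liminf_{\delta\downarrow0}\ \delta\,\Lambda(u-\delta\bar u)\ge c\,I(u),\tag{C.3}$$

where $c>0$ depends only on $v$ and $\bar u$.

Suppose $u_1\in F$ is not interior to $F$ within the hyperplane $\{s\cdot v=1\}$. Then some nonzero $w_1\in\bar u^\perp$ satisfies $\sigma(w_1)=u_1\cdot w_1$. If $|u-u_1|\le r$, the integrand of $I(u)$ is bounded below, uniformly in $u$ and $r$, on the unit neighborhood of the segment $[0,w_1/r]$. Hence

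$$I(u)\ge\frac{c}{|u-u_1|},\qquad I(u_1)=\infty .\tag{C.4}$$

*Step 2: facets are dense in $\partial B$.* Let $u_0\in\partial B$ be touched by an inscribed ball. Such points are dense in $\partial B$, because they include a nearest boundary point to every interior point. By (H) and the hypothesis, $\delta\Lambda((1-\delta)u_0)$ is bounded as $\delta\downarrow0$. Apply (C.3) and (C.4) with $u=\bar u=u_0$. They show that $u_0$ lies in the relative interior of a facet.

*Step 3: each facet $F=F(v)$ satisfies $B\subset F+\mathbb Rv$.* Suppose not. Then some $y\in\operatorname{int}B$ has an orthogonal projection $y'$ onto the hyperplane of $F$ that lies outside $F$.

The segment from a relative interior point of $F$ to $y'$ crosses the relative boundary of $F$. Every supporting half-space of $F$ at the crossing point excludes $y'$, and the same is true at nearby boundary points. Among these points choose $u_1$ that is touched by a $(d-1)$-dimensional ball contained in $F$.

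The tangent cone of $B$ at $u_1$ contains the tangent half-hyperplane of $F$ and the vector $y-u_1$. It therefore contains a wedge of opening $\alpha>\pi/2$, that is, a planar sector of angle $\alpha<\pi$ times $\mathbb R^{d-2}$.

In polar coordinates on the sector, $\varrho^{\pi/\alpha}\sin(\pi\phi/\alpha)$ is positive and harmonic on the wedge and vanishes on its boundary. Its degree is $\pi/\alpha<2$. Exhaust the spherical section of the open wedge by smooth subdomains. Their first Dirichlet eigenvalues converge to that of the section. We thus obtain an open cone $\Gamma$, with $\bar\Gamma\setminus\{0\}$ inside the open wedge, and a positive harmonic function on $\Gamma$ that vanishes on $\partial\Gamma$ and is homogeneous of some degree $0<\gamma<2$.

Near its vertex, $u_1+(\bar\Gamma\setminus\{0\})$ lies in $\operatorname{int}B$. Let $h$ be the harmonic function given by the hypothesis at $u_1$. By the maximum principle on the truncated cone, there are $x_*\in\operatorname{int}B$ and $c>0$ with

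$$h\big(u_1+r(x_*-u_1)\big)\ge cr^\gamma\qquad(0<r\le1).$$

Fix $\bar u$ in the relative interior of $F$, and put $u_r=u_1+r(\bar u-u_1)$. The functions $x\mapsto h(u_1+r(x-u_1))$ are positive and harmonic on $\operatorname{int}B$. Applying (H) to them at $\bar u$ gives

$$h(u_r-rt\bar u)\ge c'r^\gamma t\qquad(0<t<1),$$

with $c'$ independent of $r$. Since $h\Lambda$ is bounded near $u_1$, for small $r$ we obtain

$$rt\,\Lambda(u_r-rt\bar u)\le Cr^{1-\gamma}.$$

Let $t\downarrow0$. By (C.3) and (C.4), $c''/r\le Cr^{1-\gamma}$. This is impossible as $r\downarrow0$, because $\gamma<2$.

*Step 4: conclusion.* By symmetry, $-F\subset B\subset F+\mathbb Rv$. The orthogonal projection of $-F$ onto the hyperplane of $F$ is therefore contained in $F$. It has the same volume as $F$, so it equals $F$. Thus $B$ is a right prism over each of its facets.

Consequently, the normals of any two distinct facets are orthogonal or opposite. There are at most $2d$ facets, and by Step 2 they cover $\partial B$. Hence $B$ is a rectangular box. ∎

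*Completion of the proof.* The dual ball $B$ is a rectangular box exactly when (5) holds. If (5) fails, Lemmas C.2 and C.3 therefore give an unbiased private mechanism with $R(0)=V'<V$. Translating it gives risk $V'$ at any prescribed $\theta_0$. A uniformly optimal mechanism would then have $\sup_\theta R(\theta)\le V'<V$, contradicting Lemma 2. ∎
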